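\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Qf}{Q_{\mathrm{fix}}}
\newcommand{\Qa}{Q_{\mathrm{ad}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sfat}{\operatorname{sfat}}
\newcommand{\vis}{\operatorname{vis}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Shadow tomography of quantum processes:\\
gap theorems and the role of online learning}
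\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shadow tomography is possible for all quantum states, but only for some classes
of quantum processes. We determine how shadow tomography with fixed tests,
shadow tomography with adaptive tests, and online learning are related for an
\emph{arbitrary} class of channels or multi-time processes. Tests may call the
process several times, and we suppress factors polynomial in the size of a test
and in the inverse accuracy. We first prove two gap theorems. If $M$ fixed tests
can be estimated from $M^{1/2-c}$ uses of the process, for some $c>0$, then
$\log^3M$ uses suffice. If $M$ adaptive tests can be estimated from $M^{1-c}$
uses, then $\log M$ uses suffice. The exponents $1/2$ and $1$ are optimal. We
then show that a class admits adaptive shadow tomography if and only if it
admits shadow tomography with fixed tests and is online learnable. Neither
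condition implies the other. In particular, there are channels for which fixed
tests cost about $\log M$ uses and adaptive tests cost about $M$. For convex
classes, including mixtures of known processes, we obtain a necessary and
sufficient condition that involves a single use of the process. The main step
turns any algorithm that beats the two thresholds into one experiment, chosen
without knowing the tests, that can expose a wrong prediction on every test.
\end{abstract}

\section{Introduction}

Shadow tomography~\cite{Aar} estimates the acceptance probabilities of $M$
measurements on an unknown $n$-qubit state from $\poly(n,\log M)$ copies. This
remains possible when each measurement is chosen after seeing the earlier
estimates~\cite{AR,BO,COPW}. The algorithms have two parts. An online
learner~\cite{ACHKN} proposes predictions, and a threshold search on stored
copies of the state detects the wrong ones.

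For a process, it is not clear what should be stored. We must choose an input
before we obtain any data, and the next test may concern an input that we never
tried. Raza, Caro, Eisert and Khatri~\cite{RCEK} supplied the first part of the
method: they gave online learners for processes of bounded gate complexity and
for mixtures of known processes. They also solved shadow tomography for Pauli
channels, where the maximally entangled input reveals everything. They proposed
online learning as a route to shadow tomography of further classes, and named
threshold search for channels as the likely missing ingredient.

We determine exactly what online learning contributes. It is necessary for
adaptive shadow tomography, and it is all that has to be added to shadow
tomography with fixed tests. We also show that threshold search need not be
designed separately for each class. It can be extracted from any algorithm that
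handles fixed tests polynomially faster than Grover search.

\subsection{Statement of the problem}

Let $\C$ be a known class of processes with $r$ time steps, each of which takes
and returns $n$ qubits. Channels are the case $r=1$. A \emph{$q$-use test} $E$
is an experiment that calls the process $q$ times and then accepts or rejects.
Its acceptance probability on the process $N$ is $f_N(E)$. Let $\X$ be a set of
$q$-use tests.

\begin{problem}[Shadow tomography of a class]
Given $M\ge2$ tests $E_1,\dots,E_M\in\X$ and access to an unknown $N\in\C$,
output numbers $a_i$ such that, with probability at least $9/10$, we have
$|a_i-f_N(E_i)|\le\eps$ for all $i$. In the \emph{fixed} version the whole list
is given at the start. In the \emph{adaptive} version an adversary chooses $E_i$
after seeing $a_1,\dots,a_{i-1}$. The process may be used at any time. The least
numbers of uses are denoted by $\Qf(M,\eps)$ and $\Qa(M,\eps)$.
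\end{problem}

The adaptive version with $q=1$ is the problem posed in Ref.~\cite{RCEK}.
Running each test separately gives $\Qf\le\Qa=O(qM\log(M)/\eps^2)$.

In online learning there is no access to the process. A deterministic learner
sees a test, predicts its value, and then receives feedback within $\eps/3$ of
the true value. It makes a mistake if prediction and feedback differ by more
than $\eps$. Its hypotheses need not lie in $\C$.

Asymptotic statements concern a family of classes indexed by $n$. We write
$\poly$ for a polynomial in $n,r,q,1/\eps$ that does not depend on $M$, and
bounds are meant to hold for all values of the parameters. The family is
\emph{online learnable} if, for all $q$ and $\eps$, some learner makes at most
$\poly$ mistakes on $q$-use tests.

\subsection{Overview of the main results}

Our first result needs no assumption on the class or on the tests.

\begin{theorem}[Gap theorem for fixed tests]\label{thm:fixed}
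For every family of classes and test sets, and every constant $c>0$,
\[
 \Qf(M,\eps)\le\poly\cdot M^{1/2-c}
 \quad\Longrightarrow\quad
 \Qf(M,\eps)\le\poly\cdot\log^3M .
\]
\end{theorem}

Our second result contains both the adaptive gap theorem and the
characterization by online learning.

\begin{theorem}[Characterization of adaptive shadow tomography]\label{thm:main}
Let $\X$ be the set of all $q$-use tests, with $q$ arbitrary. For every family
of classes, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Qa(M,\eps)\le\poly\cdot\log M$.
\item[(b)] $\Qa(M,\eps)\le\poly\cdot M^{1-c}$ for some constant $c>0$.
\item[(c)] The family is online learnable, and
 $\Qf(M,\eps)\le\poly\cdot(\log M)^{O(1)}$.
\item[(d)] The family is online learnable, and
 $\Qf(M,\eps)\le\poly\cdot M^{1/2-c}$ for some constant $c>0$.
\end{enumerate}
\end{theorem}

The quantitative version, Theorem~\ref{thm:quant}, needs the saving at only one
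value of $M$. The next result shows that the thresholds are sharp and that both
conditions in (c) are needed.

\begin{theorem}[Separations]\label{thm:sep}
There are two families of $n$-qubit channels with the following properties.
\begin{enumerate}
\item[(a)] The first is online learnable and has $\Qf(M,\eps)=O(q\sqrt M/\eps)$,
but $\Qf(M,1/3)=\Omega(\sqrt M)$ for $M<2^n$.
\item[(b)] The second has $\Qf(M,\eps)\le\poly\cdot\log^2M$, but it is not
online learnable, and $\Qa(M,1/3)\ge M/(2n)$ for $M\le2^{\lfloor n/5\rfloor}$.
\end{enumerate}
Both lower bounds hold already for single-use tests.
\end{theorem}

Thus adaptive tests can be exponentially more expensive than fixed tests for
channels, which cannot happen for states. All our bounds count uses of the
process. We make no claim about running time.

\subsection{Extensions of our results}

\paragraph{Bounded complexity and mixtures.}
The classes of Ref.~\cite{RCEK} are online learnable, so for their subclasses
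the distinction between fixed and adaptive tests disappears. This holds for each
test set separately.

\begin{corollary}\label{cor:sub}
Let $\C$ be any subclass of the processes with $G\le\poly(n)$ gates, or of the
mixtures of $K\le2^{\poly(n)}$ known processes, and let $\X$ be any set of
$q$-use tests. If $\Qf\le\poly\cdot M^{1/2-c}$ or $\Qa\le\poly\cdot M^{1-c}$ for
some constant $c>0$, then $\Qa\le\poly\cdot\log M$.
\end{corollary}

\paragraph{A single-use criterion for convex classes.}
Let $d(N,N')$ be the largest value of $|f_N(E)-f_{N'}(E)|$ over single-use
tests. This is half the diamond distance for channels, and half the strategy
distance in general. Define the \emph{visibility}
\begin{equation}\label{eq:vis}
 \vis_\eps(\C)=\inf_{\bar N\in\C}\ \sup_{\sigma}\
 \inf_{N\in\C:\ d(N,\bar N)\ge\eps}\tfrac12\|\sigma_N-\sigma_{\bar N}\|_1,
\end{equation}
with $\inf\emptyset=1$. The supremum is over experiments that use the process
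once and output a state $\sigma_N$. For channels this is just a choice of
entangled input. High visibility means that each reference process has one
input that tells it apart from all distant members of the class.

\begin{theorem}[Convex classes]\label{thm:convex}
Let the classes be convex, and let $\X$ be the set of single-use tests. Then
$\Qf\le\poly\cdot(\log M)^{O(1)}$ if and only if $\vis_\eps(\C)\ge1/\poly$.
Moreover, $\Qa\le\poly\cdot\log M$ if and only if $\vis_\eps(\C)\ge1/\poly$ and
single-use tests can be online learned with $\poly$ mistakes.
\end{theorem}

For the convex hull of $2^{\poly(n)}$ known processes the last condition holds
by Ref.~\cite{RCEK}, so visibility alone decides the problem. Pauli channels
have $\vis_\eps\ge\eps$. Their adaptive shadow tomography is therefore a special
case, although with a worse polynomial than in Ref.~\cite{RCEK}.

\subsection{Related work}

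\paragraph{Shadow tomography and online learning of processes.}
The closest work is Ref.~\cite{RCEK}. Other results restrict the inputs and
observables, average over inputs, or allow a cost polynomial in the
dimension~\cite{KTCT,Caro,HCP,LYZZ}. Wang~\cite{Wang} determines the sequential
fat-shattering dimension of processes with fixed memory. We know of no earlier
gap theorem or characterization for shadow tomography of general classes.

\paragraph{Query learning.}
In classical active learning, the inference dimension of Kane, Lovett, Moran and
Zhang~\cite{KLMZ} turns a saving on lists of one size into a logarithmic bound
for all sizes. That result inspired our gap theorems. Its proof infers labels
from a classical record of queries, whereas a quantum query can depend
coherently on every test in the list. Our certificates and the visibility are
relatives of the extended teaching dimension~\cite{Heg} and of the splitting
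parameter in exact learning of Boolean functions~\cite{SG,AGM}.

\paragraph{Quantum information complexity.}
We use a cut-and-paste argument in the style of Jain, Radhakrishnan and
Sen~\cite{JRS}. Their form of the argument would give the exponent $1/3$ in
Theorem~\ref{thm:fixed}. The corresponding loss for bounded-round set
disjointness was removed up to logarithms in Ref.~\cite{BGKMT}, and completely
by Yao and Zhou~\cite{YZ}, whose approach is also variational. We claim no new
communication bound. Appendix~\ref{app} proves the inequality that we need,
using Kosaki's variational expression for the relative entropy~\cite{Kos} and a
stability argument of the kind used by Carlen and Vershynina~\cite{CV}.

\subsection{Techniques and proof overview}

\paragraph{Certificates.}
A hypothesis is a distribution $\mu$ on $\C$, and it predicts the median value
of each test. A certificate for $\mu$ is one experiment whose output can expose
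any wrong prediction. The test determines only which measurement is made on
that output. Threshold search for processes thereby becomes a problem about a
state.

\paragraph{Removing the dependence on the tests.}
Run a $k$-use algorithm on $m$ random tests. On average, each message to the
process reveals only $O(n/m)$ bits about a given test. We show that the
algorithm can be made to run without knowing this test, at a total error
$O(kr\sqrt{n/m})$. If this is small, then at some moment its memory must notice
the processes on which the prediction for that test is wrong. The minimax
theorem gives one experiment that does so for all tests.

\paragraph{Measuring progress.}
A certificate can raise an alarm even when the prediction is right. Every alarm,
however, gives a $k$-use test on which $\mu$ is wrong, so an online learner
bounds their number. For fixed tests we need no learner. Each round instead
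reveals information about the vector of answers, and that vector has small
metric entropy.

\subsection{Directions for future work}

The polynomials in Theorem~\ref{thm:quant} are large, and we have not optimized
them. It would be useful to know their true degree, and to find classes for
which certificates can be computed efficiently. For non-convex classes our
adaptive algorithm needs a learner for multi-use tests even if only single-use
tests are asked. We do not give a criterion purely in terms of single uses for
those classes.

\section{Preliminaries}

\subsection{Basics of quantum processes}

Entropies are in nats. We write $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$,
$D(\rho\|\sigma)$ for the relative entropy, and
$\beta(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$ for the Bures
distance. We use the standard inequalities $D\ge2\dtr^2$ and $\dtr\ge\beta^2/2$.
An effect is an operator $0\le O\le I$.

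A process is a quantum comb~\cite{CDP}; smaller inputs and outputs are padded to
$n$ qubits. A \emph{use} is a complete run with fresh internal memory. Uses take
place one after another, with arbitrary operations on a finite-dimensional
memory between all steps. For channels this includes parallel access. An
adaptive algorithm decides by a measurement whether to make another use or to
answer the current test. Its budget of uses holds with certainty. Adversaries
may depend on $N$ and can be taken to be deterministic.

A \emph{$k$-use probe} is a circuit that makes $k$ uses and outputs a state
$\sigma_N$. A test is a probe followed by an effect. For a finitely supported
distribution $\mu$ we put $\sigma_\mu=\sum_N\mu(N)\sigma_N$, so the same $N$
appears in all $k$ uses. Replacing the uses one at a time gives
\begin{equation}\label{eq:hybrid}
 \dtr(\sigma_N,\sigma_{N'})\le k\,d(N,N').
\end{equation}

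\begin{lemma}[Dimension of a probe]\label{lem:dim}
If a $k$-use probe is purified and keeps all its registers, then its outputs lie
in a known space of dimension at most $4^{nrk}$. If $k$ uses identify each of
$2^\ell$ processes with probability at least $9/10$, then $\ell\le2nrk$.
\end{lemma}
\begin{proof}
Expand each of the $kr$ steps of the process in the operators $\ket b\bra a$ on
the exchanged register. Each of the $4^{nrk}$ choices gives an output vector
that does not depend on the process, and these vectors span all outputs. For
states on this space, the identification probabilities sum to at most its
dimension. Hence $0.9\cdot2^\ell\le4^{nrk}$, and $\ell$ is an integer.
\end{proof}

\begin{lemma}[Reduction to finite sets]\label{lem:finite}
Suppose that for all finite $\C'\subseteq\C$ and $\X'\subseteq\X$, the fixed
(or adaptive) problem can be solved with $K$ uses, accuracy $\eps$ and success
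probability $19/20$. Then $\Qf(M,\eps')\le K$ (or $\Qa(M,\eps')\le K$) for
$\C,\X$ and every $\eps'>\eps$.
\end{lemma}
\begin{proof}
Processes and $q$-use tests are represented by bounded sets of matrices. Take a
finite $\eta$-net $\C'$ for the distance $d$, and a finite $\eta$-net $\X'$ for
the distance $\sup_N|f_N(E)-f_N(E')|$. Round the tests to $\X'$ and run the
algorithm for $\C',\X'$. By~\eqref{eq:hybrid}, the accuracy is
$\eps+(q+1)\eta$ with probability at least $19/20-K\eta$. Take $\eta$ small.
\end{proof}

We use shadow tomography of states in the following form.

\begin{theorem}[{\cite[Theorem~1.2]{COPW}}]\label{thm:state}
Suppose that $m$ effects are fixed in advance and revealed one at a time. For an
unknown state of dimension $d\ge2$ and $\eta,\delta\le1/2$, each expectation can
be estimated to accuracy $\eta$ when its effect is revealed, with total failure
probability at most $\delta$, from
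\[
 S(m,d,\eta,\delta)=O\big(\eta^{-3}\sqrt{\log d}\,
 \log(m+\eta^{-2}\log d)\log(1/\delta)\big)
\]
copies.
\end{theorem}

The cited theorem has $\delta=1/10$. The general case follows by taking the
median of independent runs. One could use \cite[Theorem~1.4]{BO} instead, at the
cost of one more factor $\log M$ and larger polynomials in our results.

\subsection{Basics of online learning}

Consider a complete binary tree of depth $\ell$ whose internal nodes $u$ carry
tests $E_u$ and thresholds $y_u$. The class $\C$ \emph{shatters} it with margin
$w$ if every leaf has a witness $N\in\C$ such that, along its path,
$f_N(E_u)\ge y_u+w$ at right turns and $f_N(E_u)\le y_u-w$ at left turns. The
sequential fat-shattering dimension $\sfat_w(\C,q)$ is the largest depth of such
a tree of $q$-use tests. A \emph{list} of tests is shattered if this holds for a
tree in which test and threshold depend only on the level.

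\begin{theorem}[{\cite[Lemma~3.5]{ABCH}}]\label{thm:cover}
Let $0<\eta\le1$. If no sublist of $E_1,\dots,E_M$ of length greater than $\ell$
is shattered with margin $\eta/4$, then the vectors $(f_N(E_i))_{i\le M}$,
$N\in\C$, have a cover of radius $\eta$ in the maximum norm whose size $W$
satisfies $\log W=O((\ell+1)\log^2(M/\eta))$.
\end{theorem}

\begin{lemma}[Number of updates]\label{lem:updates}
Let $\C$ be finite, $0<\gamma\le1$ and $L=1+\sfat_{\gamma/16}(\C,k)$. There are
$T=O(L\gamma^{-2}\log(2L/\gamma))$ and a rule that chooses a distribution
$\mu_t$ on $\C$ from $k$-use tests $F_1,\dots,F_{t-1}$, with the following
property. For no sequence of tests and no $N\in\C$ do we have
\begin{equation}\label{eq:update}
 f_N(F_t)-\EE_{N'\sim\mu_t}f_{N'}(F_t)\ge\gamma/2\qquad\text{for all }t\le T.
\end{equation}
\end{lemma}
\begin{proof}
We combine three results of Rakhlin, Sridharan and Tewari. The minimax regret of
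a learner that plays distributions is at most twice the sequential Rademacher
complexity~\cite[Theorem~7]{RST1}. For $T$ rounds, the latter is at most
$\eta T+\sqrt{2T\ln W}$ if there are sequential maximum-norm $\eta$-covers of
size $W$~\cite[Lemma~1]{RST2}. One can take
$W\le(2eT/\eta)^{\sfat_{\eta/2}}$~\cite[Corollary~1]{RST2}. With $\eta=\gamma/8$,
we obtain a rule for which the left sides of~\eqref{eq:update} sum to at most
\[
 \gamma T/4+2\sqrt{2TL\ln(16eT/\gamma)}.
\]
This is below $\gamma T/2$ for some $T$ of the stated order.
\end{proof}

\begin{lemma}[Mistakes and shattering]\label{lem:mistakes}
A family can be online learned on $q$-use tests with $\poly$ mistakes if and
only if $\sfat_\eps(\C,q)\le\poly$.
\end{lemma}
\begin{proof}
Suppose that the dimension is polynomial. Apply Lemma~\ref{lem:updates} with
$\gamma=\eps$ to a finite $\eps/(6q)$-net of $\C$, and predict the mean under
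$\mu_t$. After a mistake, the test or its complement satisfies the inequality
in~\eqref{eq:update} for the net point nearest to $N$. Updating only after
mistakes therefore gives fewer than $T$ mistakes.

Conversely, take a tree of depth $\ell$ shattered with margin $2\eps$. An
adversary walks down it and maintains a set of surviving leaves. If one child
holds more than a fraction $1-1/(2\ell)$ of the survivors, it moves there without
asking anything. Otherwise it asks the test at the node and moves to the side of
the threshold opposite to the prediction. Among at most $3/\eps$ grid values, it
gives as feedback the one that is $\eps/3$-accurate for the most survivors, and
keeps those. This forces a mistake and retains a fraction at least
$\eps/(6\ell)$. One leaf survives at the end, so the number $B$ of mistakes
satisfies $1\ge2^{\ell-1}(\eps/(6\ell))^B$. Thus
$B\ge(\ell-1)/\log_2(6\ell/\eps)$.
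\end{proof}

\section{Certificates from weak shadow tomography}

Throughout this section $\C$ and $\X$ are finite, and $k\ge1$.

\subsection{Definition and duality}

\begin{definition}[Certificate]
A \emph{$(k,\gamma,\theta)$-certificate} for a distribution $\mu$ on $\C$
consists of a $k$-use probe, a predictor $h:\X\to[0,1]$, and an effect $O_e$ for
every \emph{label} $e=(E,s)\in\X\times\{\pm1\}$, such that
\begin{equation}\label{eq:cert}
 \Tr[O_e(\sigma_N-\sigma_\mu)]\ge\gamma\quad\text{for all }
 N\in V_e:=\{N\in\C: s(f_N(E)-h(E))>\theta\}.
\end{equation}
We call $(\C,\X)$ \emph{$(k,\gamma,\theta)$-certifiable} if every $\mu$ has such
a certificate.
\end{definition}

The probe may depend on $\mu$, but not on $e$.

\begin{lemma}[Duality]\label{lem:dual}
Fix $\mu,h,\theta$ and $\gamma'>\gamma$. Suppose that for every distribution
$\xi$ on the labels with $V_e\ne\emptyset$, and all distributions $\nu_e$ on
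$V_e$, some $k$-use probe satisfies
$\EE_{e\sim\xi}\,\dtr(\sigma_{\nu_e},\sigma_\mu)\ge\gamma'$. Then $\mu$ has a
$(k,\gamma,\theta)$-certificate with predictor $h$.
\end{lemma}
\begin{proof}
A probe and effects define a vector with entries
$\Tr[O_e(\sigma_N-\sigma_\mu)]$, indexed by the finitely many pairs $(e,N)$ with
$N\in V_e$. The set of these vectors is bounded. It is convex, because we can
choose a probe at random and record the choice in its output. A distribution on
pairs is the same as a choice of $\xi$ and $(\nu_e)$. Taking the optimal effect
for each $e$, we see that every such distribution gives some vector an average
of at least $\gamma'$. By the minimax theorem, the closure of the set contains a
vector with all entries at least $\gamma'>\gamma$.
\end{proof}

In the next two proofs $\theta=2\alpha$, and $h(E)$ is a median of $f_N(E)$
under $\mu$. Fix $e=(E,s)$, and let $a$ be an estimate of $f_N(E)$ that is
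$\alpha$-accurate with probability at least $0.9$ for every $N\in\C$. Then
\begin{equation}\label{eq:adv}
 \Pr_{N\sim\nu_e}[s(a-h(E))>\alpha]\ge0.9,\qquad
 \Pr_{N\sim\mu}[s(a-h(E))>\alpha]\le0.55.
\end{equation}
The second bound holds because $s(f_N(E)-h(E))\le0$ with $\mu$-probability at
least $1/2$.

\subsection{Certificates from adaptive algorithms}

\begin{proposition}\label{prop:certad}
If $\Qa(m,\alpha)\le k$ for some $m\ge20k$, then $(\C,\X)$ is
$(k,1/4,2\alpha)$-certifiable.
\end{proposition}
\begin{proof}
Fix $\mu,\xi,(\nu_e)$. The probe draws $i$ uniformly from $[m]$, draws
$e_1,\dots,e_{i-1}$ independently from $\xi$, and runs the algorithm on their
tests. It outputs the memory of the algorithm and the classical history. The
effect $O_e$ presents the test of $e$ in round $i$. It accepts if the algorithm
asks to use the process, or if it gives an answer $a$ with
$s(a-h(E))>\alpha$. This effect makes no use of the process.

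Under $\nu_e$ it accepts with probability at least $0.9$, by~\eqref{eq:adv}. Now
take $N\sim\mu$ and, independently, $e\sim\xi$. We are then looking at a uniform
round of a run on $m$ independent labels. At most $k$ rounds contain a use. So
the acceptance probability is at most $k/m+0.55\le0.6$. Apply
Lemma~\ref{lem:dual} with $\gamma'=0.3$.
\end{proof}

\subsection{Certificates from algorithms for fixed tests}

With fixed tests, every query may depend on every test. To remove this
dependence we view the algorithm as a protocol between a \emph{device} and an
\emph{experimenter}. They start in a fixed pure product state, apply local
unitaries, and hand a register from one to the other $\tau$ times. Each party
has two programs, $0$ and $1$, which are sequences of unitaries on the same
registers. Let $\psi_{xy}$ be the global state when the device runs program $x$
and the experimenter runs program $y$. At each moment, $A$ and $B$ denote the
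registers held by the device and the experimenter, and superscripts denote
reduced states.

\begin{lemma}[Cut-and-paste with increments]\label{lem:cut}
Just after handover $t$, put $D_t=D(\psi_{01}^A\|\psi_{00}^A)$ and
$\beta_t=\beta(\psi_{10}^B,\psi_{00}^B)$. Put $D_0=0$. If all $D_t$ are finite,
then at the end of the protocol
\begin{equation}\label{eq:cut}
 \dtr(\psi_{11}^B,\psi_{01}^B)\le
 2\sum_{t=1}^{\tau}\sqrt{|D_t-D_{t-1}|}+\pi\sum_{t=1}^{\tau}\beta_t .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:certfix}
If $\Qf(m,\alpha)\le k$ for some $m\ge2500\,nr^2k^2$, then $(\C,\X)$ is
$(k,\gamma,2\alpha)$-certifiable with $\gamma=1/(1300\,r^2k^2)$. The predictor
is the median.
\end{proposition}
\begin{proof}
Fix $\mu,\xi,(\nu_e)$. Purify the algorithms for all lists of $m$ tests, and pad
them to exactly $k$ uses. Combine them into one circuit controlled by a register
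that holds a list of $m$ labels. This register stays with the experimenter.
There are $\tau=2kr$ handovers of $n$ qubits each.

Draw $i$ uniformly from $[m]$ and $e_1,\dots,e_m$ independently from $\xi$. For
each value of $(i,e_1,\dots,e_i)$, define the programs as follows.
\begin{itemize}
\item In program $0$, the device prepares $\sum_N\sqrt{\mu(N)}\ket N$. It then
answers all uses by unitary dilations of $N$, controlled on this register. In
program $1$ it does the same with $\nu_{e_i}$ in place of $\mu$.
\item In program $1$, the experimenter puts $e_1,\dots,e_i$ in the first $i$
positions of the list and $\sum_e\sqrt{\xi(e)}\ket e$ in each later position. It
then runs the circuit. In program $0$, position $i$ also holds this
superposition. Thus program $0$ does not depend on $e_i$.
\end{itemize}
By~\eqref{eq:adv}, reading the $i$th answer shows that the left side
of~\eqref{eq:cut} is at least $0.35$.

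Let $A_t$ be the registers of the device after handover $t$. Consider the
classical-quantum state obtained when the device runs program $0$ and the list
is $e_1,\dots,e_m$. The states $\psi_{01}^A$ and $\psi_{00}^A$ are the states of
$A_t$ conditioned on $e_{\le i}$ and on $e_{<i}$, respectively. Hence $D_t$ is
finite, and the chain rule gives
\[
 \EE D_t=\frac1m\sum_{i=1}^m I(e_i:A_t\mid e_{<i})
 =\frac1m I(e_1\dots e_m:A_t).
\]
Local unitaries leave the relative entropy unchanged. By data processing, the
sign of $D_t-D_{t-1}$ is therefore determined by the direction of handover $t$.
Adding or removing $n$ qubits changes a mutual information by at most $2n\ln2$.
It follows that
\[
 \EE|D_t-D_{t-1}|=|\EE D_t-\EE D_{t-1}|\le\frac{2n\ln2}{m}.
\]
By Jensen's inequality, the first term on the right of~\eqref{eq:cut} has
expectation at most $4kr\sqrt{2n\ln2/m}<0.1$. Hence
$\pi\sum_t\EE\beta_t\ge1/4$. We can thus fix $t$, $i$ and $e_{<i}$ so that
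\[
 \EE_{e_i\sim\xi}\,\beta_t\ge\frac1{8\pi kr}.
\]

Let the probe run the experimenter's program $0$ up to handover $t$ and output
the registers it then holds. It completes the remaining steps on dummy inputs
and discards their outputs, which does not affect its own output. This probe
does not depend on $e_i$, and $\beta_t=\beta(\sigma_{\nu_{e_i}},\sigma_\mu)$.
Therefore
\[
 \EE_{e\sim\xi}\,\dtr(\sigma_{\nu_e},\sigma_\mu)
 \ge\tfrac12(\EE\beta_t)^2\ge\frac1{128\pi^2r^2k^2}>\gamma,
\]
and Lemma~\ref{lem:dual} applies.
\end{proof}

\section{Shadow tomography upper bounds}

\subsection{Adaptive tests}

We now follow the learner-and-search scheme used for states~\cite{Aar,BO},
except that we choose a new probe whenever the hypothesis changes.

\begin{proposition}\label{prop:ad}
Let $(\C,\X)$ be finite and $(k,\gamma,\theta)$-certifiable, and let $T$ be as
in Lemma~\ref{lem:updates}. Then $M$ adaptive tests can be answered to accuracy
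$\theta$, with probability at least $19/20$, from
$Tk\,S(2M,4^{nrk},\gamma/4,1/(20T))$ uses.
\end{proposition}
\begin{proof}
The algorithm has at most $T$ phases. In phase $t$ it takes $\mu_t$ from
Lemma~\ref{lem:updates} and a certificate for $\mu_t$. It runs the probe to
prepare copies of $\sigma_N$ for Theorem~\ref{thm:state}, with the dimension
bounded by Lemma~\ref{lem:dim}. Given a test $E$, it obtains estimates
$\hat g_e$ of $\Tr[O_e\sigma_N]$ for the two labels $e=(E,\pm1)$.
\begin{itemize}
\item If $\hat g_e<\Tr[O_e\sigma_{\mu_t}]+3\gamma/4$ for both labels, it answers
$h(E)$.
\item Otherwise, let $F_t$ be the probe followed by an effect $O_e$ that
violates this inequality. The algorithm gives $F_t$ to the update rule and
starts the next phase with $E$ still unanswered.
\end{itemize}
If all $T$ phases end, it answers arbitrarily.

Within a phase every answer is given by $h$. So the effects that occur form an
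initial segment of a list of length at most $2M$ that is determined at the start
of the phase. By Theorem~\ref{thm:state} and a union bound, all estimates in all
phases are $\gamma/4$-accurate with probability at least $19/20$. Assume that
they are. In the first case, $\Tr[O_e(\sigma_N-\sigma_{\mu_t})]<\gamma$ for both
labels, so the answer is $\theta$-accurate by~\eqref{eq:cert}. In the second
case, $F_t$ satisfies the inequality in~\eqref{eq:update}. This cannot happen
$T$ times, so all tests are answered correctly.
\end{proof}

\subsection{Fixed tests}

Here we first solve the problem under a prior and then apply the minimax
theorem, as is done for states in Ref.~\cite{GPSTW}.

\begin{proposition}\label{prop:fix}
Let $(\C,\X)$ be finite and $(k,\gamma,\theta)$-certifiable. Suppose that the
vectors $(f_N(E_j))_{j\le M}$ have a maximum-norm cover of radius $\eta$ and size
$W$. Then $E_1,\dots,E_M\in\X$ can be answered to accuracy $\theta+2\eta$, with
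probability at least $19/20$, from
$O(\gamma^{-2}\log(2W))\,k\,S(2M,4^{nrk},\gamma/8,\gamma/8)$ uses.
\end{proposition}
\begin{proof}
Assign to each $N$ a cover point $v=v(N)$ within distance $\eta$ of its vector.
Let $N$ be drawn from a known prior. In round $t$, let $\mu_t$ be the posterior
given the earlier outcomes, and take a certificate for $\mu_t$ with predictor
$h_t$. On fresh copies of $\sigma_N$, use Theorem~\ref{thm:state} to estimate
$\Tr[O_e\sigma_N]$ for all $2M$ labels. The outcome of the round is the vector
$\hat g$ of estimates, clipped to $[0,1]$. For each $N$, every entry has expected
error at most $\gamma/4$.

Condition on the earlier outcomes. Call $v$ \emph{bad} if
$s(v_j-h_t(E_j))>\theta+\eta$ for some label $(E_j,s)$, and let $e(v)$ be the
first such label. Let $p_t$ be the posterior probability that $v$ is bad. If
$v(N)$ is bad, then $N\in V_{e(v)}$. If it is not bad, then $h_t$ is
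$(\theta+2\eta)$-accurate on the whole list.

Consider the statistic that equals $\hat g_{e(v)}$ for bad $v$ and $0$ otherwise.
Put $b=\EE[\mathbf 1_{v\text{ bad}}\Tr(O_{e(v)}\sigma_{\mu_t})]$. Under the joint
law of $(v,\hat g)$, the mean of the statistic is at least $b+3\gamma p_t/4$,
by~\eqref{eq:cert}. Under the product of the marginals it is at most
$b+\gamma p_t/4$. The two laws thus have total variation distance at least
$\gamma p_t/2$, and Pinsker's inequality gives $I(v:\hat g)\ge\gamma^2p_t^2/2$.
By the chain rule,
\[
 \sum_{t\le T}\EE\,p_t^2\le2\gamma^{-2}\ln W.
\]
For $T=\lceil3200\gamma^{-2}\ln(2W)\rceil$, some $t\le T$ has $\EE p_t\le1/40$.
Outputting $h_t$ in that round succeeds with probability at least $39/40$ under
the prior.

The vectors of success probabilities of algorithms with a given budget form a
convex subset of $[0,1]^\C$. The prior was arbitrary, so the minimax theorem
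gives an algorithm that succeeds with probability at least $19/20$ for every
$N$.
\end{proof}

\subsection{From one list size to all list sizes}

\begin{theorem}[Quantitative gap theorems]\label{thm:quant}
Let $\C$ be any class, $\X$ any set of $q$-use tests, $k\ge1$ and $0<\alpha<1$.
The following hold for all $M\ge2$, with universal implied constants.
\begin{enumerate}
\item[(i)] If $\Qf(m,\alpha)\le k$ for one $m\ge2500\,nr^2k^2$, then
\begin{align}
 \Qf(M,13\alpha)&=O\big((nrk)^{13}\log^3(M/\alpha)\big),\label{eq:qf}\\
 \Qa(M,3\alpha)&=O\big((nrk)^{12}L\log^2(2L)\log M\big),\label{eq:qa}
\end{align}
where $L=1+\sfat_w(\C,k)$ and $w=1/(20800\,r^2k^2)$.
\item[(ii)] If $\Qa(m,\alpha)\le k$ for one $m\ge20k$, then
\[
 \Qa(M,3\alpha)=O\big((nrk)^2L\log^2(2L)\log M\big),
 \qquad L=1+\sfat_{1/64}(\C,k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The hypotheses pass to finite subsets of $\C$ and $\X$, and $L$ can only
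decrease. By Lemma~\ref{lem:finite}, it suffices to treat finite sets with
accuracies $12\alpha$ and $2\alpha$.

The cost in Proposition~\ref{prop:ad} is
$k\sqrt{nrk}\,\gamma^{-5}L\log^2(2L)\log M$, up to factors polylogarithmic in
$nrk/\gamma$. Inserting Proposition~\ref{prop:certfix} gives~\eqref{eq:qa}, and
inserting Proposition~\ref{prop:certad} gives (ii).

For~\eqref{eq:qf} we may assume $\alpha<1/26$, since otherwise the answer $1/2$
is always accurate. If a list of $\ell\le m$ tests is shattered with margin
greater than $\alpha$, then the given algorithm identifies its $2^\ell$
witnesses. By Lemma~\ref{lem:dim}, $\ell\le2nrk<m$. Sublists of shattered lists
are shattered, so this bounds the length of every such list.
Theorem~\ref{thm:cover} with $\eta=5\alpha$ now gives
$\log W=O(nrk\log^2(M/\alpha))$. Propositions~\ref{prop:certfix}
and~\ref{prop:fix} give accuracy $12\alpha$ at cost
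$k(nrk)^{3/2}(rk)^{10}\log^3(M/\alpha)$, up to factors polylogarithmic in $nrk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $\alpha=\eps/13$. Write the hypothesis as $\Qf(M,\alpha)\le PM^{1/2-c}$ with
$1\le P\le\poly$ and, without loss of generality, $c\le1/2$. Choose
\begin{equation}\label{eq:choice}
 m=\big\lceil(10^4nr^2P^2)^{1/(2c)}\big\rceil,\qquad k=\lceil Pm^{1/2-c}\rceil.
\end{equation}
Then $m\ge2500\,nr^2k^2$ and $k\le\poly$. Apply~\eqref{eq:qf}.
\end{proof}

\section{Lower bounds and the characterization}

\subsection{Online learnability is necessary}

\begin{lemma}\label{lem:lower}
Let $\X$ be the set of all $q$-use tests and let $w>\eps$. Then
\[
 \Qa(M,\eps)\ge\frac{\min\{M,\sfat_w(\C,q)\}}{2nr}.
\]
\end{lemma}
\begin{proof}
Take a shattered tree of depth $\ell\le M$. The adversary asks the test at the
current node and moves right exactly when the answer exceeds the threshold. If
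$N$ is the witness of a leaf and all answers are accurate, the walk ends at that
leaf. The algorithm and the adversary together thus identify $2^\ell$ processes.
Apply Lemma~\ref{lem:dim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, (b) implies online learnability. Indeed, if a tree of depth $\ell\ge2$ is
shattered with margin $2\eps$, then Lemma~\ref{lem:lower} gives
$\ell\le\poly\cdot\ell^{1-c}$. Hence $\ell\le\poly$, and
Lemma~\ref{lem:mistakes} applies. Since $\Qf\le\Qa$, it follows that (a) implies
(b) and (c). Clearly (c) implies (d).

Assume (d). Put $\alpha=\eps/3$ and choose $m,k$ as in~\eqref{eq:choice}. By
Lemma~\ref{lem:mistakes}, the number $L$ in~\eqref{eq:qa} is polynomial. This
gives (a).

Assume (b), in the form $\Qa(M,\eps/3)\le PM^{1-c}$ with $P\ge1$ and $c\le1$.
Choose $m=\lceil(40P)^{1/c}\rceil$ and $k=\lceil Pm^{1-c}\rceil$, so that
$m\ge20k$. The family is online learnable by the first paragraph, so
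Theorem~\ref{thm:quant}(ii) gives (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
The last two paragraphs apply to any $\X$ once the family is known to be online
learnable. The $G$-gate processes have $\eta$-nets for $d$ of size
$\exp(O(G\log(Gn/\eta)))$~\cite[Sections~3.1 and~3.3]{RCEK}. Witnesses of
distinct leaves differ by at least $2w$ on some $q$-use test.
By~\eqref{eq:hybrid}, they have distinct nearest net points for $\eta=w/(2q)$.
Hence $\sfat_w(\C,q)=O(G\log(2Gnq/w))$. For mixtures, $q$ uses form a mixture of
$K^q$ known processes, which can be learned with $O(q\log(K)/\eps^2)$
mistakes~\cite[Section~3.3]{RCEK}.
\end{proof}

\subsection{The square-root threshold is sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
Take the unitaries $I-2\ket x\bra x$ for $1\le x<2^n$. There are fewer than
$2^n$ of them, so all shattered trees have depth less than $n$. The family is
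therefore online learnable. The test that prepares $(\ket0+\ket y)/\sqrt2$ and
accepts on $(\ket0-\ket y)/\sqrt2$ has value $\delta_{xy}$. Answering these tests
for $y\le M$ solves unstructured search, which takes $\Omega(\sqrt M)$
uses~\cite{BBBV}.

For the upper bound, run a $q$-use test on the identity channel, and let
$p_{j,x}$ be the weight of $\ket x$ in the $j$th input. The hybrid argument
of Ref.~\cite{BBBV} shows that the value of the test on the unitary $x$ differs
from its value on the identity by at most
$2\sum_j\sqrt{p_{j,x}}\le2(q\sum_jp_{j,x})^{1/2}$. This exceeds $\eps$ for at most
$4q^2/\eps^2$ values of $x$. Run Grover search~\cite{Gro} on the at most
$4Mq^2/\eps^2$ values that arise from the list. If it finds $x$, answer exactly.
Otherwise answer as for the identity.
\end{proof}

\subsection{An exponential separation between fixed and adaptive tests}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
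Let $n\ge10$ and $\ell=2^{\lfloor n/5\rfloor}\ge4$. We use quantum
fingerprints~\cite{BCWW}. To each binary string $u$ with $1\le|u|\le\ell$, assign
a unit vector $\phi_u\in\mathbb C^{\ell^4}$ so that distinct strings of equal
length have overlap at most $1/\ell$ in absolute value. Random sign vectors work
for each length by Hoeffding's inequality, because $4^\ell e^{-\ell^2/2}<1$. For
$|u|\le\ell$, define the projector
\[
 P_u=\sum_{t=1}^{|u|}\ket t\bra t\otimes
 \ket{\phi_{u_{\le t}}}\bra{\phi_{u_{\le t}}}
 \quad\text{on }\mathbb C^\ell\otimes\mathbb C^{\ell^4}.
\]
Let $N_u$ discard any spare qubits, measure $P_u$, and output the resulting bit.
The class is $\{N_z:z\in\{0,1\}^\ell\}$.

On input $\ket{t}\ket{\phi_u}$ with $t=|u|$, the channel $N_z$ outputs $1$ with
certainty if $u$ is a prefix of $z$, and with probability at most $1/16$
otherwise. Call this a prefix query. Placing the prefix query for $u1$ at node
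$u$ gives a tree of depth $\ell$ shattered with margin $15/32$.
Lemmas~\ref{lem:mistakes} and~\ref{lem:lower} give the two negative claims.

We turn to fixed tests. If $q/\eps>\ell/2$, then $2^n$ is polynomial in $q/\eps$,
and full tomography to distance $\eps/q$ costs $\poly$ uses. So assume
$2q/\ell\le\eps$.

For an input state $\rho$, put $\rho_t=\bra t\rho\ket t$. Call a string $u$ of
length $t\ge1$ \emph{heavy} if
$\bra{\phi_u}\rho_t\ket{\phi_u}>(2/\ell)\Tr\rho_t$, and call the empty string
heavy as well. The Gram matrix of $\ell$ fingerprints of strings of equal length
has norm less than $2$. Hence fewer than $\ell$ strings of each length are
heavy, and at most $\ell^2$ in total. If $u$ is the longest heavy prefix of $z$,
then $\Tr[(P_z-P_u)\rho]\le2/\ell$. Since $P_z\ge P_u$, this quantity is the trace
distance between the outputs of $N_z$ and $N_u$ on any extension of $\rho$.

Now fix a $q$-use test. Let $u_1$ be the longest prefix of $z$ that is heavy for
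the first input, and replace the first use by $N_{u_1}$. Define $u_2$ from the
second input of the modified experiment, and continue in this way. After $q$
replacements, the value has changed by at most $2q/\ell\le\eps$. The heavy set at
step $j$ depends only on the test and on $u_1,\dots,u_{j-1}$. Let $H$ be the union
of these sets over the $M$ tests and all possible histories. Then $H$ is known in
advance, and $|H|\le2M\ell^{2q}$. Knowing which members of $H$ are prefixes of $z$
determines every $u_j$, and hence all answers to accuracy $\eps$.

Close $H$ under longest common prefixes. Under the prefix order, the result is a
rooted tree with at most $2|H|$ vertices, each with at most two children. It
suffices to find the deepest vertex that is a prefix of $z$. A prefix query at
the lower end of an edge tells us on which side of the edge this vertex lies.
Every tree of maximum degree three with at least two vertices has an edge that
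leaves at most $3/4$ of the vertices on each side. So
$J=O(\log M+qn)$ correct queries suffice. Repeating each $O(\log J)$ times gives
$\Qf=O(J\log J)\le\poly\cdot\log^2M$.
\end{proof}

\section{Shadow tomography of convex classes}

In this section $\C$ is convex and $\X$ is the set of single-use tests. For
single-use probes and tests, $\sigma_N$ and $f_N$ are affine in $N$.

\begin{lemma}\label{lem:vis1}
If $\Qf(m,\eps/3)\le k$ for some $k\ge1$ and $m\ge2500\,nr^2k^2$, then
$\vis_\eps(\C)\ge1/(1300\,r^2k^3)$.
\end{lemma}
\begin{proof}
Fix $\bar N\in\C$ and a finite $\eta$-net $\mathsf F$ of
$\{N\in\C:d(N,\bar N)\ge\eps\}$ inside that set. For each $N\in\mathsf F$, choose
a test on which $N$ and $\bar N$ differ by more than $2\eps/3$. Apply
Proposition~\ref{prop:certfix} to $\mathsf F\cup\{\bar N\}$ and these tests, with
$\mu$ concentrated on $\bar N$. We obtain a $k$-use probe with
$\dtr(\sigma_N,\sigma_{\bar N})\ge\gamma=1/(1300\,r^2k^2)$ for all
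$N\in\mathsf F$.

Define a single-use probe as follows. It draws and records a uniform $j\in[k]$,
runs the $k$-use probe with the first $j-1$ uses simulated by $\bar N$, makes the
$j$th use, and outputs its whole memory. Replacing $N$ by $\bar N$ in the order
of the uses shows that the $k$ resulting trace distances sum to at least
$\gamma$. So this probe achieves distance $\gamma/k$ on $\mathsf F$, and
$\gamma/k-\eta$ on all distant processes. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:vis2}
Let $\kappa=\vis_\eps(\C)>0$. Then all finite subsets of $\C$ and $\X$ are
$(1,\kappa/2,\eps)$-certifiable. Moreover, a list shattered with margin $\eps$
has length at most $nr/\kappa^2$.
\end{lemma}
\begin{proof}
Given $\mu$, let $\bar N\in\C$ be its mean and put $h=f_{\bar N}$. The mean of any
distribution $\nu_e$ on $V_e$ lies in $\C$, at distance at least $\eps$ from
$\bar N$. A nearly optimal probe in~\eqref{eq:vis} therefore satisfies the
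hypothesis of Lemma~\ref{lem:dual} with $\gamma'=2\kappa/3$.

Next, let $N_s$, $s\in\{\pm1\}^\ell$, be the witnesses of a shattered list, with
$s$ uniform. Let $\bar N$ be their mean, and let $N_j^\pm$ be their mean given
$s_j=\pm1$. Then $\bar N=(N_j^++N_j^-)/2$, so the $j$th test shows that both
$N_j^\pm$ are at distance at least $\eps$ from $\bar N$. For any
$0<\kappa'<\kappa$, some probe separates all of them from $\bar N$ by $\kappa'$.
Its output $B$ satisfies $I(s_j:B)\ge2\kappa'^2$ by Pinsker's inequality. The bits
$s_j$ are independent, so Lemma~\ref{lem:dim} gives
$2\kappa'^2\ell\le I(s:B)\le2nr\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The visibility bound is necessary by Lemma~\ref{lem:vis1} and the
choice~\eqref{eq:choice}. Online learnability is necessary in the adaptive case
by Lemmas~\ref{lem:lower} and~\ref{lem:mistakes} with $q=1$.

Conversely, take the certificates of Lemma~\ref{lem:vis2}.
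Theorem~\ref{thm:cover} with $\eta=4\eps$, Proposition~\ref{prop:fix} and
Lemma~\ref{lem:finite} give $\Qf(M,10\eps)\le\poly\cdot\log^3M$. Since $k=1$,
Proposition~\ref{prop:ad} needs only a bound on $\sfat_{\kappa/32}(\C,1)$. If
single-use tests are online learnable, it gives
$\Qa(M,2\eps)\le\poly\cdot\log M$.
\end{proof}

\appendix
\section{Proof of the cut-and-paste lemma}\label{app}

The usual argument relates $\psi_{00}$ to $\psi_{01}$ by an Uhlmann unitary. We
use instead a bounded operator whose action changes little when the relative
entropy changes little.

\begin{lemma}\label{lem:filter}
To unit vectors $\psi,\phi$ on $AB$ with $D(\psi^A\|\phi^A)<\infty$, one can
assign an operator $Y$ on $B$ with the following properties.
\begin{enumerate}
\item[(i)] $\|Y\|\le\pi/2$, and $Y\phi=\psi$ if $\phi=\psi$.
\item[(ii)] Applying the same unitary on $A$ to both vectors leaves $Y$
unchanged. Applying unitaries $U_1,U_0$ on $B$ to $\psi,\phi$, respectively,
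replaces $Y$ by $U_1YU_0^\dagger$.
\item[(iii)] If a register is moved from $B$ to $A$, giving the partition $A'B'$
and the operator $Y'$, then
\[
 \|(Y'-Y)\phi\|^2\le D(\psi^{A'}\|\phi^{A'})-D(\psi^A\|\phi^A).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take Schmidt decompositions $\psi=\sum_i\sqrt{p_i}\ket{a_i}\ket{u_i}$ and
$\phi=\sum_j\sqrt{q_j}\ket{b_j}\ket{v_j}$ with all $p_i,q_j>0$. For $\lambda>0$
and operators $X$ on $B$, consider
\[
 F_\lambda(X)=\|\psi-X\phi\|^2+\lambda\|X^\dagger\psi\|^2.
\]
Complete $(u_i)$ and $(v_j)$ to orthonormal bases, with weights $p_i=0$ and
$q_j=0$ on the new vectors, and put $X_{ij}=\bra{u_i}X\ket{v_j}$. Then
\[
 F_\lambda(X)=1-2\operatorname{Re}\sum_{p_i,q_j>0}\sqrt{p_iq_j}\,
 \langle a_i|b_j\rangle X_{ij}+\sum_{i,j}(q_j+\lambda p_i)|X_{ij}|^2.
\]
Completing squares shows that a minimizer is
\begin{equation}\label{eq:Y}
 Y_\lambda=\sum_{p_i,q_j>0}
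 \frac{\sqrt{p_iq_j}\,\langle b_j|a_i\rangle}{q_j+\lambda p_i}\ket{u_i}\bra{v_j}
 =\int_0^\infty e^{-s\lambda\psi^B}\,\Tr_A\big[\ket\psi\bra\phi\big]\,
 e^{-s\phi^B}\,ds.
\end{equation}
It also shows that the minimum $K_\lambda$ satisfies
\begin{equation}\label{eq:pyth}
 F_\lambda(X)-K_\lambda\ge\|(X-Y_\lambda)\phi\|^2\qquad\text{for all }X\text{ on }B.
\end{equation}

Put $w_{ij}=p_i|\langle a_i|b_j\rangle|^2$ for $p_i,q_j>0$. These numbers sum to
$1$, because the support of $\psi^A$ lies in that of $\phi^A$. Hence
$K_\lambda=\sum_{i,j}w_{ij}\,\lambda/(\lambda+q_j/p_i)$, and
\begin{equation}\label{eq:kosaki}
 \int_0^\infty\Big(\frac{K_\lambda}{\lambda}-\frac1{1+\lambda}\Big)d\lambda
 =\sum_{i,j}w_{ij}\ln\frac{p_i}{q_j}=D(\psi^A\|\phi^A).
\end{equation}

To bound the norm of $Y_\lambda$, write $\psi,\phi$ as coefficient matrices
$\Psi,\Phi$ with rows indexed by $B$. Then $\psi^B=\Psi\Psi^\dagger$,
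$\phi^B=\Phi\Phi^\dagger$ and $\Tr_A\ket\psi\bra\phi=\Psi\Phi^\dagger$. For unit
vectors $x,y$, the Cauchy--Schwarz inequality applied to~\eqref{eq:Y} gives
\[
 |\bra xY_\lambda\ket y|^2\le
 \int_0^\infty\bra x\psi^Be^{-2s\lambda\psi^B}\ket x\,ds\,
 \int_0^\infty\bra y\phi^Be^{-2s\phi^B}\ket y\,ds\le\frac1{4\lambda}.
\]

Now define $Y=\int_0^\infty2(1+\lambda)^{-2}\,Y_\lambda\,d\lambda$. Then
$\|Y\|\le\int_0^\infty\lambda^{-1/2}(1+\lambda)^{-2}d\lambda=\pi/2$. If
$\phi=\psi$, then $Y_\lambda\phi=\psi/(1+\lambda)$, so $Y\phi=\psi$. This proves
(i). Property (ii) follows from the integral in~\eqref{eq:Y}.

For (iii), the operator $Y'_\lambda$ on $B'$ is also an operator on $B$, and
$F_\lambda(Y'_\lambda)=K'_\lambda$. So~\eqref{eq:pyth} gives
$\|(Y'_\lambda-Y_\lambda)\phi\|^2\le K'_\lambda-K_\lambda$. By Cauchy--Schwarz,
\[
 \|(Y'-Y)\phi\|^2\le\int_0^\infty\frac{4\lambda\,d\lambda}{(1+\lambda)^4}\,
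 \int_0^\infty\frac{K'_\lambda-K_\lambda}{\lambda}\,d\lambda .
\]
The first integral is $2/3$. By~\eqref{eq:kosaki}, the second is the difference
of the relative entropies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
At each moment, let $Y$ be the operator of Lemma~\ref{lem:filter} for
$(\psi,\phi)=(\psi_{01},\psi_{00})$. By Uhlmann's theorem, there is a unitary $Z$
on $A$ with $\|\psi_{10}-Z\psi_{00}\|=\beta(\psi_{10}^B,\psi_{00}^B)$. We track
\[
 \Delta_1=\|\psi_{01}-Y\psi_{00}\|,\qquad
 \Delta_2=\|\psi_{11}-ZY\psi_{00}\|.
\]
Initially the four vectors coincide. We take $Z=I$ and put $\beta_0=0$. Both
errors vanish.

If the device applies $V_x$ in program $x$, then $Y$ is unchanged, and we replace
$Z$ by $V_1ZV_0^\dagger$. If the experimenter applies $U_y$ in program $y$, then
$Y$ becomes $U_1YU_0^\dagger$, and we keep $Z$. In both cases $Z$ remains
optimal. The two errors, the relative entropy and the Bures distance are all
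unchanged.

At handover $t$ the vectors stay the same and the partition changes. Of the two
partitions, let $(Y,Z)$ belong to the one in which the experimenter holds the
exchanged register, and $(Y',Z')$ to the other. Then $Y'$ commutes with both $Z$
and $Z'$, so
\[
 Z'Y'-ZY=Y'(Z'-Z)+Z(Y'-Y).
\]
By the triangle inequality, $\|(Z'-Z)\psi_{00}\|\le\beta_{t-1}+\beta_t$. By
Lemma~\ref{lem:filter}(iii), $\|(Y'-Y)\psi_{00}\|\le\sqrt{|D_t-D_{t-1}|}$. Hence
$\Delta_1$ grows by at most $\sqrt{|D_t-D_{t-1}|}$, and $\Delta_2$ grows by at
most this amount plus $\frac\pi2(\beta_{t-1}+\beta_t)$.

At the end, $\|\psi_{11}-Z\psi_{01}\|\le\Delta_1+\Delta_2$, which is at most the
right side of~\eqref{eq:cut}. The vector $Z\psi_{01}$ has the same reduced state
on $B$ as $\psi_{01}$, and the trace distance of two pure states is at most the
distance of their vectors. This proves the lemma.
\end{proof}

\end{document}
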